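# The Consensus Domain of a Time-Varying Network as a Function of the Coupling Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the basic continuous-time consensus algorithm with time-varying nonnegative weights. For every digraph of persistent arcs, we determine all possible sets of coupling gains at which the consensus domain has the same dimension as for constant weights. If the digraph has a spanning in-tree, these are the gains that give consensus from every initial state. Depending on the sizes of the final and nonfinal strong components, this set is the whole half-line, an arbitrary initial interval, or an arbitrary $G_\delta$ set. The last case begins with four agents. When the arcs inside each strong component are two-way, we describe all possible dependences of the dimension on the gain. On a path of four agents, the gains that give consensus in continuous time and the step sizes that give it in DeGroot's process can be any two $G_\delta$ sets.

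## 1. INTRODUCTION

Agaev and Chebotarev [1] showed that the algorithm $\dot x=-Lx$ with a constant Laplacian matrix $L$ leads to consensus exactly from the subspace $\mathcal R(L)\oplus\operatorname{span}(\mathbf 1)$. This *consensus domain* has dimension $n-d+1$, where $d$ is the number of trees in a maximum in-forest of the dependency digraph. Their argument rests on the forest consensus theorem [2] and on a comparison with DeGroot's process with matrix $I-\tau L$. The domain depends neither on a sufficiently small step $\tau$ nor on a positive gain multiplying $L$. Hence one orthogonal projection of the initial opinions serves all these algorithms.

For time-varying weights, consensus is guaranteed by uniform connectivity [3], or by persistent connectivity together with a balance condition [4–6]. These hypotheses are also unaffected by the gain. Persistent connectivity alone is not sufficient, as Moreau's example with three agents shows [7]; see [8] for a recent continuous-time example. In the general case, the consensus domain has been related to the decomposition–separation theorem for Markov chains [9–11]. These results concern one fixed system and do not compare different gains.

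One might expect that a change of gain has no effect, or that there is a single critical gain. The present paper finds exactly when this is so. A single critical gain is the only possibility for three agents, and consensus then occurs *below* it. For four agents, the only restriction is a topological one. For example, the arcs of any strongly connected digraph on four or more vertices can be switched on one at a time, in a fixed periodic order, so that consensus is reached if and only if the gain is irrational.

Sections 2 and 3 contain the notation and a forest formula for the dimension of the consensus domain. Section 4 gives restrictions on this dimension. The main results, which show when these restrictions are complete, are in Section 5. Section 6 deals with DeGroot's process. All proofs are in the Appendix.

## 2. BASIC CONCEPTS AND NOTATION

### 2.1. The algorithm with time-varying weights

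Let $a_{ij}(t)\ge0$, $i\ne j$, be locally integrable functions on $[0,\infty)$, and let $\kappa>0$ be the *coupling gain*. Consider the algorithm
$$\dot x_i(t)=-\kappa\sum_{j\ne i}a_{ij}(t)\,\bigl(x_i(t)-x_j(t)\bigr),\qquad i=1,\dots,n,$$
or, in matrix form,
$$\dot x(t)=-\kappa L(t)\,x(t).\tag{1}$$
Its transition matrix $\Phi(t,s)$, $t\ge s$, is row stochastic and nonsingular.

The *consensus domain* $\mathcal T(\kappa)$ is the subspace of initial vectors $x(0)$ for which $x(t)$ tends to a multiple of $\mathbf 1=(1,\dots,1)^{\rm T}$. Put
$$r(\kappa)=n+1-\dim\mathcal T(\kappa).$$
Following [11], we call this number the *rank* of the network. Consensus is reached from every initial vector if and only if $r(\kappa)=1$. If $S$ is the orthogonal projection onto $\mathcal T(\kappa)$, then the correction $I-S$ made by the projection method has rank $r(\kappa)-1$.

### 2.2. The persistent digraph and its classes

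An arc $(i,j)$ is *persistent* if $\int_0^\infty a_{ij}(t)\,dt=\infty$. The persistent arcs form the *persistent digraph* $\Gamma$. Its strong components are called *classes*. A class is *final* if no arc of $\Gamma$ leaves it, and $d$ denotes the number of final classes. Thus $d=1$ means that $\Gamma$ has a spanning in-tree.

A class is *symmetric* if the reverse of every arc inside it also belongs to $\Gamma$. This is a condition on $\Gamma$ only: the weights of opposite arcs may differ.

Define the *capacity* of a class $C$ by
$$c(C)=\begin{cases}\max\{|C|-2,\,0\},& C\text{ is final},\\ |C|-1,& C\text{ is not final},\end{cases}$$
and put $c(\Gamma)=\max_C c(C)$.

A gain $\kappa$ is *regular* if $\dim\mathcal T(\kappa)=n-d+1$, as for constant weights. When $d=1$, the regular gains are those that give consensus from all initial vectors.

Recall that a $G_\delta$ *set* is a countable intersection of open sets. Open sets, closed sets, and the set of irrational numbers are examples.

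## 3. CONSENSUS AND RANDOM FORESTS

Assign independent Poisson processes of intensities $\kappa a_{ij}(t)$ to the pairs $(i,j)$. From each point $(i,t)$ draw a *line* backward in time. The line stays at agent $i$ until it meets a point of the process of some pair $(i,j)$. It then jumps to $j$ and continues in the same way. Two lines move independently until they meet, and coincide afterwards. This is the standard graphical construction of the voter model [12].

The lines stopped at time $s$ form a random in-forest on $\{1,\dots,n\}\times[s,\infty)$ with roots $(1,s),\dots,(n,s)$. Let $N(s)$ be the number of its trees that are unbounded in time.

**Theorem 1.** *With probability one, $N(s)=r(\kappa)$ for all sufficiently large $s$.*

Theorem 1 is close in content to the descriptions of the rank in [9–11]. We use this form because it allows different gains to be compared.

## 4. RESTRICTIONS ON THE CONSENSUS DOMAIN

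Call a function $e:(0,\infty)\to\{0,1,\dots,c\}$ *$c$-admissible* if

(a) $\{\kappa: e(\kappa)<j\}$ is a $G_\delta$ set for every $j$;

(b) $e(\kappa_0)=c$ implies $e(\kappa)=c$ for all $\kappa>\kappa_0$.

**Theorem 2.** *For any algorithm (1) with persistent digraph $\Gamma$,*
$$\dim\mathcal T(\kappa)=n-d+1-\sum_C e_C(\kappa),\tag{2}$$
*where the sum is over the classes of $\Gamma$. The function $e_C$ is $c(C)$-admissible and depends only on the weights of the persistent arcs that start in $C$.*

The number $e_C$ counts the additional opinions that class $C$ keeps forever. By (b), a class that keeps as many opinions as its size permits continues to do so when the coupling is strengthened. In particular, if three agents reach consensus from all initial vectors at some gain, then they do so at every smaller gain.

## 5. THE GAINS THAT LEAD TO CONSENSUS

The converse results need only very simple weights. Fix a positive function $h$ with $h(t)/\log t\to\infty$. An *$h$-schedule on $\Gamma$* is a system of weights with the following properties.

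- The weights take the values $0$ and $1$, change only at integer times, and vanish outside $\Gamma$.
- The arcs that start in any one class are switched on one at a time, in a fixed periodic order. Only the durations vary.
- Every arc $(i,j)$ of $\Gamma$ satisfies $\int_t^{t+h(t)}a_{ij}\ge1$ for all large $t$.

**Theorem 3.** *Let $\Gamma$ be any digraph. A set $K\subseteq(0,\infty)$ is the set of regular gains of some algorithm (1) with persistent digraph $\Gamma$ if and only if:*

1. *$K=(0,\infty)$, in the case $c(\Gamma)=0$;*
2. *$K$ is $\varnothing$, $(0,\kappa_*)$, $(0,\kappa_*]$, or $(0,\infty)$, in the case $c(\Gamma)=1$;*
3. *$K$ is a $G_\delta$ set, in the case $c(\Gamma)\ge2$.*

*Each of these sets is realized by an $h$-schedule on $\Gamma$.*

Case 3 occurs as soon as $\Gamma$ has a final class with at least four agents or a nonfinal class with at least three. If $\Gamma$ also has a spanning in-tree, consensus may hold only for $\kappa=1$, for all gains except $\kappa=1$, or exactly on a Cantor set. Hence a necessary and sufficient condition for consensus on such a digraph cannot be invariant under scaling of the weights. Nor can it be a condition whose validity changes only finitely often as the weights are scaled.

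Under an additional assumption, the whole dimension function can be prescribed.

**Theorem 4.** *Suppose that every class of $\Gamma$ is symmetric or has capacity at most $2$. A function of $\kappa$ equals $\dim\mathcal T(\kappa)$ for some algorithm (1) with persistent digraph $\Gamma$ if and only if it has the form (2) with $c(C)$-admissible functions $e_C$. Each such function is realized by an $h$-schedule on $\Gamma$.*

**Example 1.** The digraph on seven vertices in [1, Example 1] has final classes $\{1,2,3\}$ and $\{4,5\}$ and a nonfinal class $\{6,7\}$. Their capacities are $1$, $0$, and $1$. For constant weights, the consensus domain has dimension $6$. By Theorem 4, the functions $\dim\mathcal T(\kappa)$ that occur for time-varying weights are exactly the nonincreasing functions with values in $\{4,5,6\}$.

**Example 2.** The directed cycle on four agents illustrates the mechanism of Theorem 3. Three opinions can circulate around it, with the fourth agent serving as a buffer. If one copying operation is slightly incomplete and is repeated many times, its errors accumulate below a chosen gain and remain negligible above it. This gives an instruction that is executed only below a threshold.

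Start from stored opinions $(\alpha,\beta,\beta)$, and let $a<b$. Copy the first opinion to the second place if $\kappa<b$. Next, copy the third to the first if $\kappa<a$. Finally, copy the second to the third. The outcome is as follows.

| Gain | $\kappa<a$ | $a<\kappa<b$ | $\kappa>b$ |
|---|---|---|---|
| Stored opinions | $(\beta,\alpha,\alpha)$ | $(\alpha,\alpha,\alpha)$ | $(\alpha,\beta,\beta)$ |

Thus the disagreement is removed only for gains in the chosen interval.

The growth condition on $h$ cannot be replaced by $h(t)=O(\log t)$. This follows from a standard estimate of Doeblin's type.

**Proposition 1.** *Suppose that $a_{ij}(t)\le1$ and that, for some $B>0$, every persistent arc satisfies $\int_t^{t+B\log t}a_{ij}\ge1$ for all large $t$. Then every gain $\kappa<1/(Bn^2)$ is regular.*

In particular, for such bounded weights, recurrence times of order $o(\log t)$ make all gains regular.

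## 6. COMPARISON WITH DEGROOT'S PROCESS

Let $L(t)=L_k$ on $[k,k+1)$. The discrete-time counterpart of (1) is
$$y(k+1)=(I-\tau L_k)\,y(k).\tag{3}$$
For constant weights and small $\tau$, the algorithms (1) and (3) have the same consensus domain [1]. For time-varying weights, the parameters at which one of them reaches consensus impose no restriction on those for the other.

**Theorem 5.** *Consider the two-way path $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ and sequences $L_k$ each term of which is the Laplacian matrix of one of its arcs, with weight $1$ or $1/2$.*

1. *For any $G_\delta$ sets $K\subseteq(0,\infty)$ and $K'\subseteq(0,1)$, there is such a sequence, with all six arcs persistent, that has the following properties. Algorithm (1) reaches consensus from all initial vectors if and only if $\kappa\in K$. Algorithm (3) with $0<\tau<1$ does so if and only if $\tau\in K'$.*
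2. *Let $\rho$ be a continuous function from a compact interval of positive gains to $[0,1]$, and let $\varepsilon>0$. There is a periodic such sequence for which the convergence factor of (1) per period differs from $\rho(\kappa)$ by less than $\varepsilon$ throughout the interval.*

Here the convergence factor is the second largest modulus of an eigenvalue of the transition matrix over one period. Item 2 shows that irregular dependence on the gain is present in periodic networks as well, where it affects the rate of convergence.

## 7. CONCLUSION

For every persistent digraph, we have found all possible sets of regular gains (Theorem 3). The necessary conditions come from a forest formula and a comparison between gains (Theorems 1 and 2). If all classes are symmetric or have capacity at most $2$, these conditions describe the dimension of the consensus domain completely (Theorem 4). The agreement between continuous and discrete time that underlies [1] fails for four agents with time-varying weights (Theorem 5). In such networks, even the rank of the correction made by the projection method can depend on the exact value of the gain.

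It remains open whether Theorem 4 extends to nonsymmetric classes of capacity at least $3$. For these classes, Lemma A.2 below realizes the admissible functions with values in $\{0,c-1,c\}$, which is enough for Theorem 3.

## APPENDIX

Matrices are measured in the maximum absolute row sum norm. In this norm, the error in a product of stochastic matrices is at most the sum of the errors in its factors.

**Lemma A.1.** *Fix the gain and write $r=r(\kappa)$.*

1. *For every $s$, each limit point of $\Phi(t,s)$ as $t\to\infty$ has rank $r$.*
2. *If $t_k\to\infty$ and the distance from $\Phi(t_k,s_k)$ to the matrices of rank at most $q$ tends to zero, then $r\le q$.*
3. *Let $t_k\uparrow\infty$. If a fixed set of $q$ rows of $\Phi(t_{k+1},t_k)$ differs from the same rows of $I$ by errors summable in $k$, then $r\ge q$.*
4. *Let $t_k\uparrow\infty$, and suppose that the limits $\Psi_k=\lim_l\Phi(t_l,t_k)$ and $E=\lim_k\Psi_k$ exist. Then $r=\operatorname{tr}E$.*

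*Proof.* The maximum norm of a solution does not increase. Hence the null space of any limit point of $\Phi(t,0)$ is $Z=\{x(0):x(t)\to0\}$. Since $\mathcal T=Z\oplus\operatorname{span}(\mathbf 1)$ and $\Phi(s,0)$ is nonsingular, item 1 follows.

Item 2 follows from item 1 and the identity $\Phi(t_k,0)=\Phi(t_k,s_k)\Phi(s_k,0)$.

In item 3, choose $k$ so that the remaining errors sum to less than $1/2$. Every limit point of $\Phi(t_l,t_k)$ then has a $q\times q$ submatrix within $1/2$ of the identity. This submatrix is nonsingular.

In item 4, we have $\Psi_k=\Psi_l\Phi(t_l,t_k)$ for $l\ge k$. Therefore $\Psi_k=E\Psi_k$ and $E=E^2$. The first identity gives $\operatorname{rank}E\ge r$, and $\Psi_k\to E$ gives $\operatorname{rank}E\le r$. The rank of an idempotent matrix equals its trace. ∎

The lemma and its proof also apply to (3) when all its factors are stochastic and nonsingular.

### Proof of Theorem 1

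Consider the probability that the lines drawn from $q$ given agents at time $t$ are still distinct at time $s$. Let $v_q(t,s)$ be its maximum over all sets of $q$ agents. Independence of the Poisson processes on disjoint intervals gives
$$v_q(t,s)\le v_q(t,u)\,v_q(u,s),\qquad s\le u\le t.\tag{A.1}$$
In particular, $v_q(t,s)$ decreases to a limit $v_q(\infty,s)$. We show that, for every $s$,
$$v_q(\infty,s)>0\iff q\le r.\tag{A.2}$$

Let $F(t,s)$ be the zero–one matrix whose $i$th row marks the position at time $s$ of the line from $(i,t)$. It is the product of the matrices $I-L_{ij}$ over the Poisson points in $(s,t]$, where $L_{ij}$ is the Laplacian matrix of the unit arc $(i,j)$.

Every minor of $I-\varepsilon L_{ij}$ is affine in $\varepsilon$. Consequently, if $(q)$ denotes the $q$th compound matrix, both $\mathbb E F^{(q)}$ and $\Phi^{(q)}$ solve
$$\dot Y=\kappa\sum_{i\ne j}a_{ij}(t)\bigl((I-L_{ij})^{(q)}-I\bigr)Y,\qquad Y(s)=I.$$
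So each minor of $\Phi$ is the expectation of the same minor of $F$. This is a form of the Karlin–McGregor identity [13]. A minor of $F$ equals $0$ or $\pm1$, and it vanishes if two of its lines have met. Thus all minors of $\Phi(t,s)$ of order $q$ are at most $v_q(t,s)$ in modulus. Lemma A.1(1) now gives $v_q(\infty,s)>0$ for $q\le r$.

Let $q>r$. Any $q$ rows of a limit point of $\Phi(t,s)$ are linearly dependent probability vectors. Their Gram matrix is singular and has diagonal entries at least $1/n$. It cannot be strictly diagonally dominant, so some off-diagonal entry is at least $1/(n(q-1))>n^{-2}$.

Hence, for all large $t$, any $q$ rows of $\Phi(t,s)$ include two whose inner product exceeds $n^{-2}$. This inner product is the probability that two independent lines are at the same agent at time $s$. Therefore $v_q(t,s)\le1-n^{-2}$. Since $s$ is arbitrary, iteration of (A.1) gives $v_q(\infty,s)=0$. This proves (A.2).

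It follows that $N(s)\le r$ almost surely. By (A.1),
$$\Pr\{N(s)\ge r\}\ge v_r(\infty,s)\ge\frac{v_r(\infty,0)}{v_r(s,0)}\longrightarrow1\qquad(s\to\infty).$$
As $N(s)$ is nondecreasing in $s$, the theorem follows. ∎

### Proof of Theorem 2

*1. Decomposition.* Almost surely, the nonpersistent arcs carry finitely many Poisson points. By Theorem 1, they can be deleted without changing the rank. The matrices $L(t)$ and $\Phi(t,s)$ then become block triangular.

Define the *network of a class* $C$ as follows. Keep the agents of $C$ and the arcs that start in $C$. If $C$ is not final, add a *ground* agent that depends on nobody, and redirect to it all arcs leaving $C$. Let $r_C$ be the rank of this network, and put $e_C=r_C-1$.

By compactness, there is a sequence $t_k$ as in Lemma A.1(4). The same sequence works for the network of $C$, whose transition matrix is determined by the diagonal block $\Phi_{CC}$. Thus $\operatorname{tr}E_{CC}$ equals $r_C$ for a final class and $r_C-1$ for a nonfinal class. Summation gives $r=d+\sum_Ce_C$, which is (2).

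For a final class with one agent, $e_C=0$. The network of any other class has $m=c(C)+2$ agents and at least one persistent arc. The determinant of its transition matrix, $\exp(-\kappa\int\operatorname{tr}L)$, tends to zero. Hence $r_C\le m-1$ and $0\le e_C\le c(C)$.

*2. Property (a).* From now on, all notation refers to the network of $C$. The probabilities defining $v_q(t,0)$ solve a finite linear system whose coefficients are proportional to $\kappa$. So $v_q(t,0)$ is continuous in $\kappa$. By (A.2),
$$\{\kappa:r_C(\kappa)<q\}=\bigcap_{k\ge1}\bigcup_{t>0}\{\kappa:v_q(t,0)<1/k\},$$
which is a $G_\delta$ set.

*3. Property (b).* We may assume $m\ge3$. After rescaling the weights, it suffices to show that $r_C(1)=m-1$ implies $r_C(\kappa)=m-1$ for $\kappa>1$.

At gain $1$, let $u_j(t)$ be the probability that two of the lines drawn at time $t$ from the agents other than $j$ have met by time $s$. Conditioning on the first jump gives $u(s)=0$ and
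$$\dot u_j=G_j(t,u):=\sum_{i\ne j}a_{ij}(u_i-u_j)+k_j(1-u_j),\qquad k_j=\sum_{\substack{i,l\ne j\\ i\ne l}}a_{il}.$$
At gain $\kappa$, the corresponding probabilities satisfy $\dot u=\kappa G(t,u)$.

The function $\mu(t)=\min_ju_j(t)=1-v_{m-1}(t,s)$ is nondecreasing and locally absolutely continuous. By the end of the proof of Theorem 1, we can choose $s$ so that $\mu(t)\le1/16$ for all $t\ge s$.

If $(s,t]$ contains a Poisson point, then some two of the $m$ lines have met. Of any three agents, at least one is outside this pair. Therefore, for distinct $i,j,l$ and all large $t$,
$$u_i+u_j+u_l\ge1-\exp\Bigl(-\int_s^t\operatorname{tr}L\Bigr)\ge\frac34.\tag{A.3}$$

Put $M=8\kappa$ and $z_j=\min\{1,M(u_j-\mu)\}$. We claim that for almost all large $t$,
$$\dot z_j\ge\kappa G_j(t,z)-\kappa M\dot\mu.\tag{A.4}$$
There are three cases.

- On the set where $z_j=1$, we have $\dot z_j=0$ almost everywhere, and $G_j(t,z)\le0$.
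- On the set where $z_j=0$, we have $\dot z_j=0$ and $\dot u_j=\dot\mu$ almost everywhere. The inequalities $z_i\le M(u_i-\mu)$ and $1\le M(1-\mu)$ give $G_j(t,z)\le M\dot\mu$.
- Let $0<z_j<1$. Then $u_j<3/16$, and $\mu=u_l$ for some $l\ne j$. For this index, $M(u_l-u_j)=-z_j\ge\kappa(z_l-z_j)$. For every $i\ne j,l$, (A.3) gives $u_i\ge1/2$, so $M(u_i-u_j)\ge\kappa\ge\kappa(z_i-z_j)$. Also $M(1-u_j)\ge\kappa(1-z_j)$. Thus $MG_j(t,u)\ge\kappa G_j(t,z)$, while $\dot z_j=MG_j(t,u)-M\dot\mu$.

This proves (A.4). Adding a nonnegative multiple of $\mathbf 1$ to $z$ does not increase $G_j$. Hence, for large $t_1$, the function
$$z(t)+\kappa M\bigl(\mu(t)-\mu(t_1)\bigr)\mathbf 1$$
is a nonnegative supersolution of the cooperative system $\dot u=\kappa G(t,u)$ on $[t_1,\infty)$. It dominates the solution that starts from zero at $t_1$. Since $\min_jz_j=0$, at gain $\kappa$ we obtain
$$1-v_{m-1}(\infty,t_1)\le\kappa M\bigl(\mu(\infty)-\mu(t_1)\bigr).$$
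The right-hand side is less than $1$ for large $t_1$. By (A.2), $r_C(\kappa)=m-1$. ∎

### Proofs of Theorems 3 and 4

Both proofs use the following lemma.

**Lemma A.2.** *Let $C$ be a class of capacity $c\ge1$, and let $e$ be $c$-admissible. Suppose that $C$ is symmetric or that $e$ takes only the values $0$, $c-1$, $c$. Then the arcs starting in $C$ have an $h$-schedule for which $e_C=e$.*

*Proof.* Write $i\leftarrow j$ for the instruction that copies the value of $j$ to $i$. Switching on the arc $(i,j)$ for time $D$ performs this instruction with matrix error $2e^{-\kappa D}$. We allow exact copies in Steps 1–4 and remove them in Step 5.

*Step 1. Tours.* We move values through one empty cell, a device familiar from sliding puzzles on graphs [14] and from hidden-state constructions for Markov chains [15].

A *scheme* is a digraph, possibly with parallel arcs, that consists of a strongly connected set of *ordinary* cells and at most one *ground* cell. The ground cell has incoming arcs and no outgoing arcs. Each cell stores a number, and an arc $(i,j)$ permits the instruction $i\leftarrow j$. A scheme is symmetric if its arcs between ordinary cells are two-way. The network of $C$ is a scheme $\Sigma_0$ with $c+2$ cells.

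Take a scheme with at least two ordinary cells. Declare one ordinary cell *empty*. Place a *token* in every other cell, and name the token after that cell. A *move* is an instruction $i\leftarrow j$ in which $i$ is empty; it *reads* the token in $j$. If $j$ is ordinary, the token passes to $i$ and $j$ becomes empty. If $j$ is the ground cell, no token changes its place. In both cases, after the move the empty cell stores the value of the token just read.

Choose a closed walk that starts at the empty cell and traverses all arcs between ordinary cells. The moves along it read every ordinary token and permute these tokens. Some power $w$ of the walk returns all tokens to their cells. In a symmetric scheme, take instead for $w$ the walk followed by its reverse. The reverse walk reads the tokens in the opposite order and also returns them.

Obtain $w'$ from $w$ by inserting each arc to the ground cell at a moment when its tail is empty. The sequence of moves $w\,w\,w'\,w$ is the *tour*. It uses every arc and restores the values of all cells except the empty one.

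Call a pair $(X,Y)$ of distinct tokens *successive* if two consecutive moves of the tour read $X$ and then $Y$. Because the tour contains $ww$, the successive pairs of ordinary tokens form a strongly connected digraph. This digraph is symmetric if the scheme is. If there is a ground token, it occurs as the first member of some successive pair and as the second member of another.

*Step 2. Instructions with a threshold.* Let $(X,Y)$ be a successive pair of $\Sigma_0$ with $Y$ ordinary. Run the tour, but let the corresponding move that reads $Y$ last only an integer time $T$. Just before this move, the empty cell stores the value of $X$. So the tour replaces the value of $Y$ by
$$(1-e^{-\kappa T})Y+e^{-\kappa T}X$$
and preserves the other tokens. After $p$ repetitions, $Y$ is replaced by $(1-\chi)Y+\chi X$, where
$$\chi(\kappa)=1-(1-e^{-\kappa T})^p.$$

Given $\theta>0$, take $p=\lceil e^{\theta T}\rceil$. As $T\to\infty$, $\chi$ tends to $1$ for $\kappa<\theta$ and to $0$ for $\kappa>\theta$. Since $\chi$ is monotone, the convergence is uniform outside any neighborhood of $\theta$. We have thus approximated the instruction
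$$[Y\leftarrow X]_\theta:\quad\text{copy $X$ to $Y$ if $\kappa<\theta$, and do nothing if $\kappa>\theta$.}$$

Let $\Sigma_1$ have the tokens of $\Sigma_0$ as cells, with an arc $(Y,X)$ for each pair just considered. By Step 1, it is a scheme with $c+1$ cells, and it is symmetric if $C$ is. Every instruction of $\Sigma_1$ is available with any threshold.

*Step 3. Instructions acting on an interval.* Suppose that $c\ge2$. Then $\Sigma_1$ has a tour $o_1\dots o_N$, where instructions are executed from left to right. Let
$$o_k=(i\leftarrow j),\qquad o_{k+1}=(j\leftarrow l)$$
read a successive pair $(P,Q)$ with $P$ ordinary. Put $R=(j\leftarrow i)$ in the symmetric case, and $R=o_{k+2}\dots o_N\,o_1\dots o_k$ otherwise. In either case, executing $o_{k+1}R$ after $o_1\dots o_k$ restores the values of all cells.

For $0<a<b$, put $a'=\min\{a,\theta\}$ and $b'=\min\{b,\theta\}$. Consider the program
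$$[o_1\dots o_k]_\theta\;\;[o_{k+1}]_{b'}\;\;[R]_{a'}\;\;[o_k\dots o_N]_\theta,\tag{A.5}$$
in which a subscript applies to every instruction inside the brackets.

For $\kappa>\theta$, the program does nothing. Let $\kappa<\theta$. After the first bracket, both $i$ and $j$ store the value of $P$. If $\kappa<a$, the two middle brackets cancel. If $\kappa>b$, both are skipped. In these two cases, all tokens of $\Sigma_1$ return with their values unchanged. If $a<\kappa<b$, cell $j$ receives the value of $Q$, and the repeated instruction $o_k$ copies it to $i$. The net effect on the tokens is then $P\leftarrow Q$.

In the symmetric case, the middle brackets change only cell $j$. Therefore all tokens other than $P$ are preserved even if these two brackets are executed with arbitrary fractions $\chi\in[0,1]$.

Let $v_c$ be the empty cell of $\Sigma_1$. By Step 1, its other cells can be numbered $v_0,\dots,v_{c-1}$ so that each $v_j$, $1\le j<c$, forms a successive pair $(v_j,v_l)$ with some $l<j$. Here $v_0$ is the ground cell if there is one. Denote program (A.5) for this pair by $A_j$.

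If $c=1$, no such programs are needed. In that case, name the two cells of $\Sigma_1$ so that $(v_1,v_0)$ is an arc.

*Step 4. Blocks.* Choose an arc $(v_c,v_l)$ of $\Sigma_1$. For $1\le j\le c$, a *block of type $j$* consists of $A_j,\dots,A_{c-1}$ with common parameters $a,b,\theta$, then the instruction $[v_c\leftarrow v_l]_\theta$, and then one unmodified tour of $\Sigma_0$. Regarding $v_0,\dots,v_c$ as agents, we have the following properties.

(i) If $\kappa>\theta$, the values of $v_0,\dots,v_c$ are preserved.

(ii) If $\kappa<\theta$, and $\kappa\notin[a,b]$ or $j=c$, the values of $v_0,\dots,v_{c-1}$ are preserved.

(iii) If $\kappa<\theta$ and $a<\kappa<b$, every agent ends with the initial value of one of $v_0,\dots,v_{j-1}$. So the matrix of the block has rank at most $j$.

(iv) If $C$ is symmetric and $\kappa<\theta$, the values of $v_0,\dots,v_{j-1}$ are preserved for arbitrary fractions in the middle brackets of (A.5).

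*Step 5. The schedule.* Put $K_j=\{\kappa:e(\kappa)<j\}$ for $1\le j\le c$. Write $K_j=\bigcap_kU_{jk}$, where the sets $U_{jk}\subseteq(0,\infty)$ are open and decrease in $k$. Take them empty if $K_j$ is empty.

Cover each $U_{jk}$ by countably many compact intervals $J$. Choose them together with open intervals $J^+$, $J\subset J^+\subseteq U_{jk}$, so that each point lies in only finitely many of the $J^+$ belonging to this cover. Enumerate all triples $(j,k,J)$ by $m=1,2,\dots$, and write $j_m,J_m,J_m^+$ for the data of the $m$th triple. Then:

- a point of $K_j$ belongs to $J_m$ for infinitely many $m$ with $j_m=j$;
- a point outside $K_j$ belongs to $J_m^+$ for only finitely many $m$ with $j_m=j$.

If $K_c$ is empty, there are no triples, and the schedule will consist of unmodified tours only. Otherwise, by (b), $K_c$ is an initial interval with endpoint $\kappa_*\in(0,\infty]$. Choose $\theta_m\to\kappa_*$, strictly from above if $\kappa_*\in K_c$ and strictly from below otherwise.

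Choose $a_m,b_m\in J_m^+$ to the left and to the right of $J_m$. Choose $\delta_m\to0$ so that $0<\delta_m<|\theta_m-\kappa_*|$ and the $\delta_m$-neighborhoods of $a_m$ and $b_m$ lie in $J_m^+\setminus J_m$. For each fixed $\kappa$ and all large $m$,
$$\kappa<\theta_m-\delta_m\ \text{ if }\kappa\in K_c,\qquad \kappa>\theta_m+\delta_m\ \text{ if }\kappa\notin K_c.\tag{A.6}$$

The $m$th block has type $j_m$ and parameters $a_m,b_m,\theta_m$. Implement its instructions as in Step 2, with a common duration $T_m$. Take $T_m$ so large that, for every $\kappa$, the total error of the instructions whose thresholds are at distance at least $\delta_m$ from $\kappa$ is at most $2^{-m}$.

The resulting sequence of arcs repeats the tour of $\Sigma_0$. Let $N_0$ be the length of this tour. Choose nondecreasing positive integers $D_i$ such that
$$D_i/\log i\to\infty,\qquad (2N_0+1)D_{\lceil t\rceil+2N_0+1}\le h(t)\quad\text{for large }t.$$
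For large $i$, one can take the integer part of $\inf_{t\ge i-2N_0-2}h(t)/(2N_0+1)$.

Before the $m$th block, insert enough unmodified tours that its first move has a number $i$ with $D_i\ge T_m$. Finally, whenever the $i$th move is an exact copy, replace it by switching on its arc for time $D_i$. For every $\kappa>0$, the errors introduced have finite sum, at most $2\sum_ie^{-\kappa D_i}$.

The $i$th move lasts between $1$ and $D_i$ time units, and any $2N_0$ consecutive moves contain a whole tour. So we have obtained an $h$-schedule.

*Step 6. The rank.* Fix $\kappa$ and put $q=e(\kappa)$. We must show that $r_C=q+1$.

If $q=c$, then $r_C\le q+1$ by Theorem 2. If $q<c$, then $\kappa\in K_{q+1}\subseteq K_c$. By (A.6), property (iii) applies to infinitely many blocks of type $q+1$, with errors tending to zero. Lemma A.1(2) gives $r_C\le q+1$.

The reverse inequality is trivial for $q=0$. If $q=c$, all late blocks satisfy (i). Now let $0<q<c$. For $j\le q$ we have $\kappa\notin K_j$, so all late blocks of type $j$ satisfy (ii). If $C$ is symmetric, the late blocks of types $j>q$ satisfy (iv). If $C$ is not symmetric, then $q=c-1$, and the only remaining type is $j=c$, which is covered by (ii).

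Thus, in every case, all late blocks and all inserted tours preserve the values of $v_0,\dots,v_q$ up to summable errors. Lemma A.1(3) gives $r_C\ge q+1$. ∎

*Proof of Theorem 4.* Necessity is Theorem 2. For sufficiency, apply Lemma A.2 to each class of positive capacity. When $c\le2$, the restriction on the values of $e$ holds automatically. In a class of capacity zero, switch on the arcs cyclically for one time unit each. Run the schedules of all classes simultaneously. Since $e_C$ depends only on the arcs that start in $C$, formula (2) gives the required function. ∎

*Proof of Theorem 3.* By (2), the set of regular gains is $\bigcap_C\{e_C=0\}$. It is a $G_\delta$ set by (a). If $c(\Gamma)=0$, it is $(0,\infty)$. If $c(\Gamma)=1$, then by (b) it contains, with each gain, all smaller gains. This proves necessity.

Conversely, choose a class of the largest capacity $c$, and let $f$ be the indicator of the complement of $K$. For this class, prescribe $e=f$ if $c=1$ and $e=(c-1)f$ if $c\ge2$. For all other classes, prescribe $e=0$. These functions are admissible and satisfy the restriction on values in Lemma A.2. Combine the schedules as in the proof of Theorem 4. ∎

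### Proof of Proposition 1

The network of each class has at most $n$ agents, and one of them, say $l$, is reachable from all the others. Take $t_0$ large and put $t_{k+1}=t_k+nB\log t_k$. The interval $[t_k,t_{k+1}]$ contains $n-1$ consecutive subintervals, on each of which every persistent arc has integral at least $1$.

A line can follow a path to $l$ by making one jump per subinterval and no other jumps. Its total jump rate is at most $\kappa n$. Hence every entry of the $l$th column of $\Phi(t_{k+1},t_k)$ is at least
$$\gamma_k=\min\{1,\kappa\}^n\,t_k^{-\kappa Bn^2}.$$
So $\max_ix_i-\min_ix_i$ is multiplied by at most $1-\gamma_k$ on this interval. Since $t_k=O(k\log k)$ and $\kappa Bn^2<1$, the series $\sum\gamma_k$ diverges. Thus $e_C(\kappa)=0$ for every class. ∎

### Proof of Theorem 5

Let $\Theta$ be the disjoint union of the half-line of gains and the interval $(0,1)$ of step sizes. Suppose that an arc $(i,j)$ of weight $w$ is active for one time unit. Then agent $i$ moves toward $j$ by the fraction $g_w=1-e^{-\kappa w}$ in (1), and by the fraction $g_w=\tau w$ in (3).

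The continuous map $(g_1,g_{1/2}):\Theta\to(0,1)^2$ is injective. Indeed, it is injective on each part of $\Theta$, while $g_1<2g_{1/2}$ on the first part and $g_1=2g_{1/2}$ on the second.

Let $Q(\rho)$ be the matrix that preserves $x_4$ and replaces each of $x_1,x_2,x_3$ by $\rho x_1+(1-\rho)x_4$. Note that $Q(\rho)Q(\rho')=Q(\rho\rho')$.

**Lemma A.3.** *Let $\Theta_0\subset\Theta$ be compact, and let $\rho:\Theta_0\to[0,1]$ be continuous. Then $Q(\rho)$ is a uniform limit on $\Theta_0$ of transition matrices of finite sequences of the kind considered in Theorem 5, each using all six arcs.*

*Proof.* An exact copy is a uniform limit on $\Theta_0$ of repetitions of one unit arc, so exact copies may be used. Let $\mu$ be a nonempty product of factors of the forms $g_w$ and $1-g_w$. Start with $3\leftarrow4$ and $4\leftarrow3$. For each factor, execute $2\leftarrow1$ and then proceed as follows:

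- for a factor $g_w$, activate $(2,3)$ with weight $w$ for one time unit, and execute $3\leftarrow2$;
- for a factor $1-g_w$, activate $(3,2)$ with weight $w$ for one time unit.

In both cases, $x_3-x_1$ is multiplied by the factor. Finish with $2\leftarrow3$ and $1\leftarrow2$. This program uses all six arcs, and its matrix is $Q(1-\mu)$.

By approximation, we may assume $\rho>0$. Regard $f=-\log\rho$ as a function on the image of $\Theta_0$, and extend it to a nonnegative continuous function on $[0,1]^2$. Its Bernstein polynomial of degree $N$ in each variable is a nonnegative combination of the monomials
$$\mu_{ij}=g_1^{\,i}(1-g_1)^{N-i}\,g_{1/2}^{\,j}(1-g_{1/2})^{N-j}.$$
On $\Theta_0$, all $\mu_{ij}$ are at most $\lambda^N$ for some $\lambda<1$.

Round the coefficients up to positive integers $R_{ij}$; such rounding of Bernstein polynomials goes back to Kantorovich. It changes the polynomial by at most $(N+1)^2\lambda^N$. Hence $\sum R_{ij}\mu_{ij}\to f$ and $\prod(1-\mu_{ij})^{R_{ij}}\to\rho$ uniformly on $\Theta_0$. It remains to run the program for each $\mu_{ij}$ exactly $R_{ij}$ times. ∎

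The eigenvalues of $Q(\rho)$ are $1,\rho,0,0$. So item 2 follows from Lemma A.3 and the uniform continuity of the spectrum on the set of stochastic matrices.

For item 1, apply the covering construction of Step 5 to the $G_\delta$ set $K\sqcup K'\subseteq\Theta$. It gives compact sets $J_m$ and open sets $J_m^+\supset J_m$. Each point of $K\sqcup K'$ lies in infinitely many $J_m$, and each other point lies in only finitely many $J_m^+$. If $K\sqcup K'$ is empty, take all these sets empty.

Choose increasing compact sets $\Theta_m\supseteq J_m$ that exhaust $\Theta$. Choose continuous functions $\rho_m:\Theta_m\to[0,1]$ equal to $0$ on $J_m$ and to $1$ outside $J_m^+$. Concatenate finite sequences whose matrices approximate $Q(\rho_m)$ within $2^{-m}$ on $\Theta_m$.

At a point of $K\sqcup K'$, infinitely many of these matrices approach the rank-one matrix $Q(0)$. By Lemma A.1(2), consensus is reached from all initial vectors. At any other point, all late matrices preserve $x_1$ and $x_4$ up to summable errors. By Lemma A.1(3), the rank is then at least $2$. ∎
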